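# When Is a Neumann Network Exact? A Spectral Theorem for Nonlinear Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Neumann network reconstructs an image by substituting the nonlinear gradient of a regularizer into a series derived for matrices. We determine when this substitution is legitimate. For an injective forward model and the usual step sizes, the network converges to a stationary point of regularized least squares for all data if and only if the energy is a positive combination of squared norms of conical projections that sum to the identity. Neither convexity nor homogeneity is assumed. Agreement with unrolled gradient descent at just two blocks forces the same form, with weights of either sign, and hence agreement at every depth. Both results follow from a nonlinear spectral theorem that holds in every real Hilbert space: a proximal map $F$ commutes with $I-F$ if and only if it is a spectral integral of projections onto convex cones. We also classify the regularizers that are exact across families of underdetermined forward models.

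## 1. Summing a Nonlinear Series

Consider estimating an image $\beta\in\mathbb R^p$ from linear measurements $y\approx X\beta$, where $X\in\mathbb R^{m\times p}$. The variational approach selects a regularizer $r$ and solves
$$\min_\beta\ \tfrac12\|y-X\beta\|^2+r(\beta).\tag{1}$$
If $R=\nabla r$ is linear, the solution is $(X^\top X+R)^{-1}X^\top y$, and the inverse can be expanded in a geometric series. Gilton, Ongie and Willett [1] keep the series and allow $R$ to be nonlinear. Their *Neumann network* with $B$ blocks and step size $\eta>0$ is
$$\widehat\beta_B(y)=\sum_{j=0}^B\big(I-\eta X^\top X-\eta R\big)^j(\eta X^\top y),\tag{2}$$
where powers denote composition.

The derivation of (2) distributes $R$ over a sum, so for nonlinear $R$ it is only a heuristic. This raises a question: *for which regularizers does the Neumann network solve the problem it was derived from?* We show the following.

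- For injective $X$, the series solves (1) for all data exactly when the energy $\frac12\|X\beta\|^2+r(\beta)$ can be diagonalized with positive eigenvalues, with convex cones in place of eigenspaces. There can be up to $2p$ such cones.
- In the same setting, a Neumann network that agrees with unrolled gradient descent at two blocks agrees with it at every depth. For even or twice differentiable regularizers, this happens only when $R$ is linear.
- A single commutation relation characterizes spectral integrals of conical projections in any real Hilbert space.
- A strongly convex regularizer that is exact for all $m\times p$ forward models of norm at most one, for some $2\le m\le p$, is quadratic.

## 2. Previous Work

Three lines of work bear on the question.

### 2.1 Neumann Networks and Learned Regularizers

For linear $R$, it is observed in [1] that (2) coincides with unrolled gradient descent. That paper also constructs a piecewise linear $R$ for which the two coincide on noise-free measurements of a union of subspaces. These are sufficient conditions, and we know of no earlier necessary ones. We take $R$ to be a true gradient, as in the derivation of (2) and in methods that learn the scalar function $r$ [2, 3].

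### 2.2 Functional Equations

Agreement at two blocks leads to the equation $F(x+F(x))=F(x)+F(F(x))$. For functions of one real variable it was studied by Zdun [4], Forti [5], Matkowski [6] and Jarczyk [7], and its continuous solutions are linear on each half-line. We borrow from this literature, particularly [6], the reformulation in terms of two commuting maps and the idea of comparing their joint iterates. The order of the real line is unavailable in higher dimensions, where we will find solutions that are not piecewise linear.

### 2.3 Conical Spectral Theory

Zarantonello [8] developed an algebra of projections onto convex cones and used it to construct nonlinear spectral integrals. Bauschke, Bui and Wang [9] extended his results on sums of projections. The material of Section 3.2 and the implication (ii)⇒(i) of Theorem 1 are essentially his, and we include short proofs for completeness.

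Our contribution is the converse, which produces the cones from a map not even assumed to be homogeneous. We know of no earlier proof of it, although we have not had access to Zarantonello's later writings on the subject. One step uses the principle that the norm of the gradient controls a convex function, which we take from Boulmezaoud, Cieutat and Daniilidis [10].

## 3. Neumann Networks and Convex Cones

### 3.1 The Two Architectures

Throughout, $r$ is continuously differentiable. Define the energy, the block map and the network input by
$$E(\beta)=\tfrac12\|X\beta\|^2+r(\beta),\qquad F=I-\eta\nabla E,\qquad x=\eta X^\top y.$$
We write $Fx$ for $F(x)$ and $FG$ for $F\circ G$. Then $\widehat\beta_B(y)=\sum_{j=0}^BF^jx$, and $\beta$ is a stationary point of (1) exactly when $(I-F)\beta=x$.

Unrolled gradient descent is the recursion $\beta^{(0)}=x$, $\beta^{(j+1)}=x+F\beta^{(j)}$. The two architectures always agree for $B\le1$. They agree for $B=2$ exactly when
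$$F(x+Fx)=Fx+F^2x,\quad\text{or equivalently}\quad R(x+Fx)=R(x)+R(Fx).\tag{3}$$

Our condition on the step size is that
$$\tfrac12\|\beta\|^2-\eta E(\beta)\ \text{ is convex.}\tag{S}$$
This holds whenever $\nabla E$ is $L$-Lipschitz and $\eta\le1/L$, whether or not $r$ is convex.

### 3.2 Conically Quadratic Functions

For a closed convex cone $K$, let $P_K$ be the nearest-point projection and let $K^\circ=\{z:\langle z,v\rangle\le0\text{ for all }v\in K\}$. Moreau's decomposition [11, 12] states that
$$v=P_Kx\iff v\in K,\quad x-v\in K^\circ,\quad\langle v,x-v\rangle=0.\tag{4}$$
Moreover, $P_K+P_{K^\circ}=I$, and $P_K$ is the gradient of the convex function $\frac12\|P_K\cdot\|^2$.

We call nonzero closed convex cones $K_1,\dots,K_n\subset\mathbb R^p$ a *conical resolution* if their projections $P_i$ satisfy $\sum_iP_i=I$. A function $E$ is *conically quadratic* if, for some conical resolution and real weights $\sigma_i$,
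$$E(\beta)=E(0)+\tfrac12\sum_i\sigma_i\|P_i\beta\|^2,\quad\text{that is,}\quad\nabla E=\sum_i\sigma_iP_i.\tag{5}$$
When the cones are subspaces, this is the diagonalization of a quadratic form.

In any conical resolution, $\|x\|^2=\sum_i\langle x,P_ix\rangle=\sum_i\|P_ix\|^2$. Taking $x\in K_i$ shows that $K_i\subset K_j^\circ$ for $j\ne i$. The cross terms in $\|\sum_iP_ix\|^2$ are therefore nonpositive and sum to zero, so the vectors $P_ix$ are pairwise orthogonal. By (4), partial sums of the $P_i$ are again projections onto cones, so the weights in (5) may be taken distinct. Also by (4), $P_j(\sum_ib_iP_ix)=b_jP_jx$ when all $b_i\ge0$. Hence
$$\Big(\sum_ia_iP_i\Big)\Big(\sum_ib_iP_i\Big)=\sum_ia_ib_iP_i\qquad(a_i\in\mathbb R,\ b_i\ge0).\tag{6}$$

The continuous analogue lives on a real Hilbert space $\mathcal H$. A *conical spectral measure* assigns to each Borel set $S\subset[0,1]$ the projection $P_S$ onto a closed convex cone $K_S$, so that $P_{[0,1]}=I$ and $S\mapsto P_Sx$ is countably additive in norm for every $x$.

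## 4. Theory

Rule (6) supplies the distributivity that the derivation of (2) needs. We address two questions about its converse.

1. Which nonlinear maps have a conical spectral decomposition?
2. Can a Neumann network be exact without one?

All proofs are in the Appendix.

### 4.1 A Spectral Theorem for Proximal Maps

A *proximal map* has the form $\operatorname{prox}_f(x)=\arg\min_z\{f(z)+\frac12\|z-x\|^2\}$, with $f$ proper, convex and lower semicontinuous. For a real polynomial $u(t)=\sum_kc_kt^k$, put $u[F]=\sum_kc_kF^k$ and $\|u\|_\infty=\max_{[0,1]}|u|$.

**Lemma 1.** *Let $F$ be a proximal map on a real Hilbert space that commutes with $I-F$. For every polynomial $u$, the map $u[F]$ is a gradient, vanishes at $0$, and is $\|u\|_\infty$-Lipschitz. It is monotone if $u\ge0$ on $[0,1]$, and it is a proximal map if $0\le u\le1$ there.*

Compositions of gradients are rarely gradients. They are here because $st$ and $(1-s)(1-t)$ generate all symmetric polynomials in two variables. This fact turns the commutation relation into the vanishing of the required line integrals.

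**Theorem 1.** *For a map $F$ on a real Hilbert space $\mathcal H$, the following are equivalent.*

*(i) $F$ is a proximal map and $F(I-F)=(I-F)F$.*

*(ii) There is a conical spectral measure $P$ such that $Fx=\int_{[0,1]}t\,dP(t)x$ for all $x$.*

*The measure is unique. If $\mathcal H=\mathbb R^p$, then $F=\sum_{i=1}^n\lambda_iP_i$ for a conical resolution with $n\le2p$ and distinct $\lambda_i\in[0,1]$.*

Since $I-\operatorname{prox}_f=\operatorname{prox}_{f^*}$, the theorem determines when the proximal maps of a convex function and its conjugate commute.

The idea of the proof is as follows. Lemma 1 gives a vector-valued measure for each $x$, and the difficulty is to show that its values on disjoint sets are orthogonal. We apply monotonicity to pairs of points $F^k(I-F)^lx$ and localize at a spectral value $s$. This yields a probability measure that orders the polynomials $t^k(1-t)^l$ as evaluation at $s$ does. Only the point mass at $s$ can do so.

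### 4.2 A Single Injective Forward Model

The next result answers the question of Section 1.

**Theorem 2.** *Suppose $X$ has full column rank and (S) holds. The following are equivalent.*

*(a) $\widehat\beta_2(y)=\beta^{(2)}$ for all $y$.*

*(b) $\widehat\beta_B(y)=\beta^{(B)}$ for all $y$ and all $B$.*

*(c) $E$ is conically quadratic.*

*The following are also equivalent.*

*(d) For every $y$, $\widehat\beta_B(y)$ converges as $B\to\infty$ to a stationary point of (1).*

*(e) $E$ is conically quadratic with all weights $\sigma_i>0$.*

*Under (e), the limit $\widehat\beta_\infty(y)$ is the unique minimizer of (1), and*
$$\|\widehat\beta_B(y)-\widehat\beta_\infty(y)\|\le(1-\eta\min_i\sigma_i)^{B+1}\|\widehat\beta_\infty(y)\|.$$
*The implications (c)⇒(b) and (e)⇒(d) hold for every $X$.*

Conditions (c) and (e) do not involve $\eta$, so exactness at one step size satisfying (S) gives exactness at all of them.

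**Corollary 1.** *In the setting of Theorem 2, suppose that $r$ is even or that $R$ is differentiable at $0$. If (a) or (d) holds, then $R$ is linear.*

Thus the two architectures already differ at two blocks for smoothed total variation, for Huber penalties, and for every twice differentiable regularizer with nonlinear gradient.

Theorem 2 also covers the preconditioned network of [1] with learned component $T_\lambda R$, where $T_\lambda=(X^\top X+\lambda I)^{-1}$. Its block map is $I-T_\lambda\nabla E$, and $T_\lambda\nabla E$ is the gradient of $E$ in the inner product $\langle\cdot,T_\lambda^{-1}\cdot\rangle$. The proof applies with $\eta=1$, taking projections and gradient descent in that inner product. Condition (S) becomes convexity of $\frac\lambda2\|\cdot\|^2-r$.

### 4.3 Families of Underdetermined Forward Models

When $X$ has a null space, the inputs fill only a subspace, and Section 5.2 shows that (d) no longer forces (e). A classification is again possible when one regularizer must serve a family of forward models.

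**Theorem 3.** *Let $R$ be $L$-Lipschitz, let $\eta\le1/(L+1)$, and fix $1\le m\le p$.*

1. *Condition (a) holds for every $X\in\mathbb R^{m\times p}$ with orthonormal rows if and only if $r$ is conically quadratic.*
2. *Let $m\ge2$. Condition (a) holds for every $X\in\mathbb R^{m\times p}$ with $\|X\|\le1$ if and only if $R$ is linear. If $r$ is strongly convex, the same is true with (d) in place of (a).*

## 5. Examples

### 5.1 Exact Nonlinear Networks

Take $X=I$, any closed convex cone $K$, and
$$r(\beta)=a\|\beta\|^2+b\operatorname{dist}(\beta,K)^2,\qquad a,b\ge0.$$
Since $\operatorname{dist}(\beta,K)=\|P_{K^\circ}\beta\|$, condition (e) holds. If $K$ is the cone of positive semidefinite $2\times2$ matrices and $b>0$, then $R$ is not piecewise linear.

The $2p$ half-axes of an orthonormal basis form a conical resolution, so the bound in Theorem 1 is attained. Here $\nabla E$ applies a leaky ReLU with its own two slopes to each coordinate.

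For a less familiar example, take three sectors of opening $\pi/6$ in the plane, separated by gaps of $\pi/2$. A point in a sector projects to zero on the other two. A point in a gap is the sum of its projections on the two adjacent boundary rays, and it projects to zero on the third sector. These sectors therefore form a conical resolution.

### 5.2 Effect of a Null Space

Write $\beta=(v,c)\in\mathbb R^2\times\mathbb R$, and take
$$X=(1,0,0),\qquad\eta=\tfrac14,\qquad M=\tfrac18\begin{pmatrix}5&-1\\-1&5\end{pmatrix}.$$
The vector $M^{-1}e_1$ has slope $1/5$. The vectors $(I-M)^je_1$ with $j\ge1$ have slopes $(2^j-1)/(2^j+1)\ge1/3$.

Let $\theta\ne0$ be smooth with compact support in $(0,\infty)$. Choose smooth compactly supported functions $h,k$ on $\mathbb R^2$ with $h(sM^{-1}e_1)=k(se_1)=\theta(s)$, supported in thin disjoint sectors around the respective rays. Let $\chi$ be a smooth compactly supported function equal to $1$ on $[-1,1]$, and define
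$$\eta E(v,c)=\tfrac12v^\top Mv+\tfrac14c^2+\chi(c)\Big(\tfrac{\varepsilon^2}4h(v)^2-\tfrac\varepsilon2c\,\big(h(v)+k(v)\big)\Big).$$
For small $\varepsilon>0$, the regularizer is smooth and strongly convex, and (S) holds.

The input $(se_1,0)$ is mapped to $(s(I-M)e_1,\varepsilon\theta(s)/2)$. From then on $F$ acts as the linear map $(v,c)\mapsto((I-M)v,c/2)$. The series sums to $(sM^{-1}e_1,\varepsilon\theta(s))$, where $\eta\nabla E=(se_1,0)$. So (d) holds. The estimator is not positively homogeneous, so (e) fails.

### 5.3 Effect of Dropping the Gradient Assumption

Take $p=2$, $X=I$ and $\eta=1/4$. Let $R(a,c)=(a,c-4q(a))$, where $q(a)=\varepsilon a\sin(2\pi\log_2|a|)$ and $q(0)=0$. For small $\varepsilon>0$, this map is odd, Lipschitz and strongly monotone, but not positively homogeneous.

Since $q(2a)=2q(a)$, induction gives $F^j(a,c)=2^{-j}(a,c+2jq(a))$. The series sums to $(2a,2c+4q(a))$, which $I-F$ maps back to $(a,c)$. The series therefore inverts $I-F$, and monotonicity cannot replace the assumption that $R$ is a gradient.

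## 6. Discussion and Conclusions

The Neumann series remains valid beyond linear operators. For gradient blocks satisfying (S), it is valid on all inputs exactly when the energy has a conical diagonalization with positive weights. This class contains no nonlinear smooth or odd gradient. With such a learned component and an injective forward model, a Neumann network and unrolled gradient descent compute different estimators from the same weights, and the Neumann network does not in general minimize (1).

We have not determined whether agreement at a single depth $B\ge3$ forces (c), or what happens for step sizes beyond (S). A quantitative version of Theorem 2, in which approximate agreement implies an approximate conical decomposition, would also be useful for trained networks.

## Appendix

A *convex gradient* means the gradient of a convex $C^1$ function. We use three standard facts.

**(F1)** A continuous map on $\mathcal H$ is a gradient exactly when its integral around every closed Lipschitz curve vanishes. A gradient is a convex gradient exactly when it is monotone.

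**(F2)** [11, 12] A map $T$ is a proximal map exactly when $T$ and $I-T$ are both convex gradients. In that case
$$\langle Tx-Tx',(I-T)x-(I-T)x'\rangle\ge0,\tag{7}$$
or equivalently $2T-I$ is $1$-Lipschitz. If $T=\operatorname{prox}_f$, then $f(Tx)+f^*(x-Tx)=\langle Tx,x-Tx\rangle$.

**(F3)** (Bernstein, Hausdorff [13]) Call the polynomials $t^k(1-t)^l$ with $k,l\ge0$ *words*. Every polynomial that is strictly positive on $[0,1]$ is a nonnegative combination of words. A linear functional on polynomials that is nonnegative on words is integration against a finite positive measure on $[0,1]$.

### A. Proof of Lemma 1

We begin with a comparison principle in the spirit of [10].

**Lemma 2.** *Let $U$ be a Lipschitz convex gradient, and let $T$ be a gradient with $\|Tx-Tx'\|\le\|Ux-Ux'\|$ for all $x,x'$. Then $U+T$ and $U-T$ are convex gradients.*

*Proof.* Write $U=\nabla\phi$ and $T=\nabla\tau$, and fix $x_0$. After subtracting affine functions, we may assume that $\phi,\tau,U,T$ all vanish at $x_0$. Put $\phi_\varepsilon=\phi+\frac\varepsilon2\|\cdot-x_0\|^2$. Since $\langle Uz,z-x_0\rangle\ge0$, we have $\|\nabla\phi_\varepsilon(z)\|\ge\|Uz\|\ge\|Tz\|$.

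The solution of $\dot z=-\nabla\phi_\varepsilon(z)$ with $z(0)=x$ satisfies $\|z(s)-x_0\|\le e^{-\varepsilon s}\|x-x_0\|$. Therefore
$$|\tau(x)|\le\int_0^\infty\|Tz\|\,\|\nabla\phi_\varepsilon(z)\|\,ds\le\int_0^\infty\|\nabla\phi_\varepsilon(z)\|^2\,ds=\phi_\varepsilon(x).$$
Letting $\varepsilon\to0$ shows that $\phi\pm\tau$ lie above their tangent planes at $x_0$. Since $x_0$ is arbitrary, both are convex. ∎

Put $A=I-F$. Commutation gives $F^kA=AF^k=F^k-F^{k+1}$. Hence $u[F]\,F=(tu)[F]$ and $u[F]\,A=((1-t)u)[F]$. By induction, the word $w=t^k(1-t)^l$ satisfies $w[F]=F^kA^l$, and
$$u[F]\,w[F]=(uw)[F]\quad\text{for every polynomial }u.\tag{8}$$
All these maps are Lipschitz.

**Step 1: every $u[F]$ is a gradient.** Fix a closed Lipschitz curve $\gamma$, and let $\gamma_u=u[F]\circ\gamma$. This curve depends linearly on $u$, so there is a linear functional $\Omega$ on $\mathbb R[s,t]$ with
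$$\Omega\big(u(s)v(t)\big)=\oint\langle\gamma_u,d\gamma_v\rangle.$$
Integration by parts shows that $\Omega$ changes sign when $s$ and $t$ are exchanged. It therefore vanishes on symmetric polynomials.

For a word $w$ we have $\gamma_{tw}=F\circ\gamma_w$. Since $F$ is a gradient, $\Omega(s\,w(s)w(t))=0$. The products
$$w(s)w(t)=(st)^k\big(1-(s+t)+st\big)^l$$
span the algebra generated by $st$ and $s+t$, which consists of all symmetric polynomials. Thus $\Omega(sq)=0$ for every symmetric $q$.

Any polynomial $q$ can be written as $q_0+sq_1$ with $q_0,q_1$ symmetric, by taking $q_1=(q(s,t)-q(t,s))/(s-t)$. So $\Omega=0$. Taking $v=1$ and using (F1) proves the claim.

**Step 2: positivity.** Suppose that $w$ is a word and $U=w[F]$ is a convex gradient. The map $T=(2F-I)U=((2t-1)w)[F]$ is a gradient by Step 1. It satisfies the hypothesis of Lemma 2 because $2F-I$ is $1$-Lipschitz. Hence
$$\tfrac12(U+T)=(tw)[F]\quad\text{and}\quad\tfrac12(U-T)=((1-t)w)[F]$$
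are convex gradients. By induction from $w=1$, every word gives a convex gradient.

If $u\ge0$ on $[0,1]$, then (F3) shows that $(u+\varepsilon)[F]$ is monotone for all $\varepsilon>0$, so $u[F]$ is monotone. If $0\le u\le1$, then $u[F]$ is a proximal map by (F2). If $\|u\|_\infty\le1$, applying this to $(1+u)/2$ shows that $u[F]$ is $1$-Lipschitz. Scaling gives the stated Lipschitz bound.

**Step 3: the origin.** The map $FA=(t(1-t))[F]$ is $\frac14$-Lipschitz, so it has a unique fixed point $z$. Since $F$ and $A$ commute with $FA$, both fix $z$. Then $z=Fz+Az=2z$, so $z=0$. Thus $F0=0$, and $u[F]0=0$ for every $u$. ∎

### B. Proof of Theorem 1

**Lemma 3.** *Let $s\in(0,1)$, and let $\rho$ be a probability measure on $[0,1]$. Suppose that $\int w\,d\rho\ge\int w'\,d\rho$ for all words $w,w'$ with $w(s)>w'(s)$. Then $\rho=\delta_s$.*

*Proof.* Let $M(w)=\max_{\operatorname{supp}\rho}w=\lim_n(\int w^n\,d\rho)^{1/n}$. Powers of words are words, so $w(s)>w'(s)$ implies $M(w)\ge M(w')$.

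For a nonconstant word $w$, write $w(s)=s^\alpha$ with $\alpha>0$. Comparing $w^n$ with $t^j$ gives $M(w)\ge M(t)^{j/n}$ when $j/n>\alpha$, and the reverse inequality when $0<j/n<\alpha$. Hence $M(w)=M(t)^\alpha$. Because $M(t)+M(1-t)\ge1$, this forces $M(t)>0$. Writing $M(t)=s^c$, we obtain $M(w)=w(s)^c$ for every word.

In particular, $M(t(1-t))=M(t)M(1-t)>0$. Some point of the support therefore maximizes both $t$ and $1-t$, so the support is a single point $t_0$. Then $t_0=s^c$ and $1-t_0=(1-s)^c$. The function $c\mapsto s^c+(1-s)^c$ is strictly decreasing, so $c=1$ and $t_0=s$. ∎

We prove (i)⇒(ii) in four steps.

**Step 1: the measures.** By Lemma 1, $\|u[F]x\|\le\|u\|_\infty\|x\|$. So for $x,z\in\mathcal H$ there is a unique signed measure $\mu_{x,z}$ on $[0,1]$ with
$$\int u\,d\mu_{x,z}=\langle u[F]x,z\rangle$$
for all polynomials $u$. It is linear in $z$ and has total variation at most $\|x\|\|z\|$. For bounded Borel $g$, define $J_gx$ by $\langle J_gx,z\rangle=\int g\,d\mu_{x,z}$, and put $P_S=J_{1_S}$. Then $J_g$ depends linearly on $g$, and $J_u=u[F]$ for polynomials.

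**Step 2: orthogonality in the interior.** Fix $x$. Put $\nu_u=\mu_{x,u[F]x}$, which is linear in $u$, and put $\nu=\nu_1$. Let $u\ge0$ on $[0,1]$, and apply the monotonicity of $u[F]$ at the points $w[F]x$ and $w'[F]x$. By (8),
$$\int u\,(w-w')\,d(\nu_w-\nu_{w'})\ge0.$$
Since $u$ is an arbitrary nonnegative polynomial on $[0,1]$,
$$(w-w')(\nu_w-\nu_{w'})\ \text{ is a positive measure.}\tag{9}$$
This holds for all words $w,w'$. It also holds for $w'=0$, because $u[F]0=0$.

Taking $w'=0$ gives $\nu\ge0$ on $[0,1]$ and $\nu_w\ge0$ on $(0,1)$. Expanding $1=(t+(1-t))^n$ then gives $\nu_w\le\nu$ on $(0,1)$.

Choose a density $h_k$ of $\nu_{t^k}$ with respect to $\nu$ on $(0,1)$. Let $\rho_s$ be the linear functional on polynomials with $\rho_s(t^k)=h_k(s)$, so that $s\mapsto\rho_s(u)$ is a density of $\nu_u$ there. There are only countably many words. Hence for $\nu$-almost every $s\in(0,1)$, all words $w,w'$ satisfy
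$$\rho_s(1)=1,\qquad\rho_s(w)\ge0,\qquad\big(w(s)-w'(s)\big)\big(\rho_s(w)-\rho_s(w')\big)\ge0,$$
the last by (9). By (F3) and Lemma 3, $\rho_s$ is evaluation at $s$. Thus $\nu_u=u\nu$ on $(0,1)$.

If $g$ vanishes at $0$ and $1$, it follows that $\langle u[F]x,J_gx\rangle=\int g\,d\nu_u=\int ug\,d\nu$ for every polynomial $u$. This says that $\mu_{x,J_gx}=g\nu$. So for every bounded Borel $h$,
$$\langle J_hx,J_gx\rangle=\int hg\,d\nu.\tag{10}$$

**Step 3: the endpoints.** Let $a=P_{\{0\}}x$ and $b=P_{\{1\}}x$. By (10) and dominated convergence, $F^nx\to b$ and $A^nx\to a$ in norm. Hence $Fb=b$ and $Aa=a$, so $Ab=Fa=0$. Applying (7) to $F$ at $b$ and $a$ gives $\langle a,b\rangle\le0$.

On the other hand, $F^n$ is a proximal map fixing $0$, so (7) gives $\langle F^nx,x-F^nx\rangle\ge0$. In the limit, $\langle b,a+P_{(0,1)}x\rangle\ge0$, and by (10) this means $\langle a,b\rangle\ge0$.

Therefore $a\perp b$. It follows that $\|a\|^2=\langle a,x\rangle=\nu(\{0\})$, and likewise $\|b\|^2=\nu(\{1\})$. So (10) holds for all bounded Borel $g$ and $h$. In particular, $S\mapsto P_Sx$ is countably additive in norm, and $P_Sx\perp P_{S^c}x$.

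**Step 4: the cones.** Let $T=\operatorname{prox}_f$ fix $0$. Then $0$ minimizes $f$, and after normalizing $f(0)=0$ both $f$ and $f^*$ are nonnegative. The Fenchel–Young inequality and (F2) give
$$\langle Tx,x'-Tx'\rangle\le f(Tx)+f^*(x'-Tx')\le\langle Tx,x-Tx\rangle+\langle Tx',x'-Tx'\rangle.$$
Let $\nu,\nu'$ be the measures of Step 2 for $x,x'$. Choose polynomials $u_n$ with $0\le u_n\le1$ on $[0,1]$ that converge to $1_S$ in $L^2(\nu+\nu')$. Apply the inequality to $T=u_n[F]$ and pass to the limit using (10). The right side tends to zero, so
$$\langle P_Sx,P_{S^c}x'\rangle\le0\quad\text{for all }x,x'.$$
Let $K_S$ be the closed convex cone generated by the range of $P_S$. Then $x=P_Sx+P_{S^c}x$ is an orthogonal decomposition with terms in $K_S$ and $K_S^\circ$. By (4), $P_S$ is the projection onto $K_S$. Since $F=J_t$, this proves (ii).

**(ii)⇒(i) and uniqueness.** Let $P$ be a conical spectral measure. The quantity $\|P_Sx\|^2=\langle P_Sx,x\rangle$ is additive in $S$, so disjoint sets give orthogonal vectors. Thus $J_gx=\int g(t)\,dP(t)x$ satisfies $\|J_gx\|\le\|g\|_\infty\|x\|$. Since $P_{S^c}=I-P_S$, we have $K_{S^c}=K_S^\circ$. If $S'\subset S$ and $v\in K_{S'}$, then $\|P_Sv\|\ge\|P_{S'}v\|=\|v\|$, so $v\in K_S$.

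Let $g\ge0$, and approximate it uniformly by nonnegative simple functions. By (F1), $J_g$ is a convex gradient. Also, the orthogonal vectors $J_{g1_S}x$ and $J_{g1_{S^c}}x$ lie in $K_S$ and $K_S^\circ$. By (4), $P_SJ_g=J_{g1_S}$, and hence $J_hJ_g=J_{hg}$ for bounded Borel $h$.

So $F=J_t$ and $I-F=J_{1-t}$ are commuting convex gradients, which gives (i) by (F2). Moreover $F^k=J_{t^k}$. Thus $F$ determines the moments of every measure $S\mapsto\langle P_Sx,z\rangle$, and so determines $P$.

**Finite dimensions.** We use the classical fact that at most $2p$ nonzero vectors in $\mathbb R^p$ have pairwise nonpositive inner products. To see it, project the remaining vectors onto the orthogonal complement of one of them. The inner products stay nonpositive and at most one projection vanishes, so induction on $p$ applies.

Let $\Lambda$ be the union over $x$ of the supports of the measures $S\mapsto\|P_Sx\|^2$. Disjoint neighborhoods of $n$ points of $\Lambda$ give $n$ nonzero cones, each contained in the polars of the others. Hence $|\Lambda|\le2p$, and the cones $K_{\{\lambda\}}$ with $\lambda\in\Lambda$ form the required resolution. ∎

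### C. Proof of Theorem 2 and Corollary 1

**(c)⇒(b) and (e)⇒(d).** Under (c), $F=\sum_i\lambda_iP_i$ with $\lambda_i=1-\eta\sigma_i$. By (S), $F$ is monotone, and comparing $0$ with a nonzero point of $K_i$ gives $\lambda_i\ge0$. Induction using (6) yields
$$\widehat\beta_B(y)=\beta^{(B)}=\sum_i(1+\lambda_i+\dots+\lambda_i^B)P_ix.$$
Under (e), every $\lambda_i<1$, so the limit is $\sum_i(1-\lambda_i)^{-1}P_ix$. By (6), this map is the two-sided inverse of $I-F$. Since $E$ is convex, the unique stationary point is the unique minimizer. The error bound follows from the orthogonality of the $P_ix$.

Clearly (b) implies (a). For the remaining implications, full column rank means that $x=\eta X^\top y$ ranges over all of $\mathbb R^p$.

**(a)⇒(c).** By (S), $F=\nabla\phi$ with $\phi$ convex. So $G=I+F$ is a bijection with inverse $Q=\operatorname{prox}_\phi$. Equation (3) says that $FG=GF$. Hence $Q$ commutes with $F$, and therefore with $FQ=I-Q$.

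Theorem 1 gives $Q=\sum_iq_iP_i$, and every $q_i>0$ because $Q$ is injective. By (6), $G=\sum_iq_i^{-1}P_i$. Thus $\nabla E=(2I-G)/\eta$ has the form (5).

**(d)⇒(e).** Put $\psi=\eta(E-E(0))$, $A=\nabla\psi=I-F$ and $N=\sum_{j\ge0}F^j$. The hypothesis is that the series converges pointwise and $AN=I$.

Every orbit of $F$ tends to $0$. So $F0=0$, and $A$ vanishes only at $0$. Condition (S) gives $\psi(Fz)\le\psi(z)-\frac12\|Az\|^2$. Summing along an orbit,
$$\psi(z)\ge\tfrac12\sum_{j\ge0}\|F^jz-F^{j+1}z\|^2.\tag{11}$$
In particular, $\psi(z)>0$ for $z\ne0$.

*The map $N$ is continuous.* Write $D_\delta=\{z:\delta\le\|z\|\le2\delta\}$. Given $\varepsilon>0$, let $\delta=\min\{\varepsilon,\min_{D_\varepsilon}\|Az\|\}>0$. Consider $x$ in the open neighborhood of $0$ defined by
$$\|x\|<\delta,\qquad\psi(x)<\min\{\delta^2/2,\ \min\nolimits_{D_\delta}\psi\}.$$
Its orbit avoids $D_\delta$ because $\psi$ decreases, and its steps are shorter than $\delta$ by (11). So $\|F^jx\|<\delta$ for all $j$.

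The tails $z_j=N(F^jx)$ tend to $0$ and satisfy $Az_j=z_j-z_{j+1}=F^jx$. They therefore avoid $D_\varepsilon$ and move by less than $\varepsilon$ at each step. Hence $\|Nx\|=\|z_0\|<\varepsilon$, which proves continuity at $0$. Continuity at any other point $x$ follows from $N=\sum_{j<n}F^j+NF^n$, with $n$ chosen so that $F^nx$ lies in the neighborhood above.

*The map $A$ is a homeomorphism.* The continuous injection $N$ has open range by invariance of domain. Its range is also the closed set $\{z:NAz=z\}$. So $N$ is onto, and $N=A^{-1}$.

*The function $\psi$ is convex.* This is a simple case of the link between injective gradients and convexity [14]. Since $A$ is a homeomorphism, for every $C>0$ there is $\varrho>0$ with $\|Az\|\ge C$ whenever $\|z\|\ge\varrho$. Before it enters the open ball of radius $\varrho$, the orbit of $z$ travels a distance of at least $\|z\|-\varrho$ in steps of length at least $C$. By (11), $\psi(z)\ge\frac C2(\|z\|-\varrho)$, so $\psi$ grows superlinearly.

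For any $z_0$, the function $\psi-\langle Az_0,\cdot\rangle$ therefore attains its minimum. By injectivity of $A$, it does so at $z_0$. Thus $\psi$ lies above all its tangent planes.

By (S) and (F2), $F$ is now a proximal map. Also $FN=N-AN=N-I=NF$, so $F$ commutes with $N^{-1}=I-F$. Theorem 1 gives $A=\sum_i(1-\lambda_i)P_i$ with $\lambda_i\in[0,1]$, and injectivity excludes $\lambda_i=1$. This is (e). ∎

**Corollary 1.** In either case $\nabla E=\sum_i\sigma_iP_i$ with distinct weights. This map is positively homogeneous, so if it is differentiable at $0$ it equals its derivative there. By orthogonality, $K_i=\{\beta:\nabla E(\beta)=\sigma_i\beta\}$. If $r$ is even, each $K_i$ is therefore symmetric, hence a subspace, and each $P_i$ is linear. ∎

### D. Proof of Theorem 3

**Part 1.** If $X$ has orthonormal rows and $x$ is in its row space, then $Fx=(1-\eta)x-\eta R(x)$. The second form of (3) is then the same equation as for the forward model $I$. Every $x$ lies in the row space of some such $X$, so the hypothesis is equivalent to (a) for the forward model $I$. By Theorem 2, this says that $r+\frac12\|\cdot\|^2$ is conically quadratic. Since $\|\beta\|^2=\sum_i\|P_i\beta\|^2$, that holds exactly when $r$ is conically quadratic.

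**Part 2.** Sufficiency follows from the last sentence of Theorem 2. For necessity, put $F_v=I-\eta vv^\top-\eta R$. We first show that
$$R(x+F_vx)=R(x)+R(F_vx)\qquad(x\in\mathbb R^p,\ \|v\|<1).\tag{12}$$
Let $X_\varepsilon$ have rows $v^\top,\varepsilon x^\top,0,\dots,0$, and take $y=e_2/(\eta\varepsilon)$. For small $\varepsilon$ we have $\|X_\varepsilon\|\le1$, and the network input is $x$. The block maps converge locally uniformly to $F_v$ as $\varepsilon\to0$. Under (a), passing to the limit in (3) gives (12).

Suppose instead that (d) holds and $r$ is $\kappa$-strongly convex. The block maps are then $(1-\eta\kappa)$-contractions, and they fix $0$ because the series converges. Dominated convergence gives $(I-F_v)\sum_jF_v^jx=x$ for all $x$. Now $F_v$ is the block map for the forward model $I$ and the regularizer $r+\frac12\langle v,\cdot\rangle^2-\frac12\|\cdot\|^2$, and (S) holds for this pair. The implications (d)⇒(e)⇒(a) of Theorem 2 again give (12).

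If $\|q\|^2<\langle q,x\rangle$, then $v=q/\sqrt{\langle q,x\rangle}$ satisfies $\|v\|<1$ and $vv^\top x=q$. So by (12), $R(x+z)=R(x)+R(z)$ on the set
$$W=\big\{(x,\ x-\eta R(x)-\eta q):\ \|q\|^2<\langle q,x\rangle\big\}.$$
This set is open, being the image of an open set under a homeomorphism of $\mathbb R^{2p}$. Taking $q=x_0/2$ shows that it contains a pair $(x_0,z_0)$ for every $x_0\ne0$.

For $x$ near $x_0$ and small $h$, both $(x+h,z_0)$ and $(x,z_0+h)$ lie in $W$. Therefore
$$R(x+h)-R(x)=R(z_0+h)-R(z_0).$$
The right side does not depend on $x$, so $R(x+h)+R(x-h)=2R(x)$ near $x_0$. By continuity, $R$ is affine near $x_0$. Since $p\ge2$, the set $\mathbb R^p\setminus\{0\}$ is connected, so $R$ is affine everywhere. Additivity at a single point of $W$ forces its constant term to vanish. ∎
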